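# Moving Constraints and the Cube-Root Law of Distributed Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ nodes with random links has to follow the optimizer of a time-varying strongly convex stochastic program, whose feasible set also moves and is accessed through projections. Simonetto, Kester, and Leus studied the asymptotic error of one algorithm for this task. Under their assumptions, we determine the best dimension-free error of any algorithm. For a small optimizer drift $\delta$, on every network and up to absolute constants, it is $(\tau\delta G^2/(n^2m^2))^{1/3}+\eta/m$. Here $m$ is the strong convexity constant, $G$ bounds the gradients at the optimizer, $\eta$ is the gradient error, and $\tau$ is the median time until some node has heard from all nodes. When links can fail, the lower bound uses data that depend on the link history. For data fixed in advance it holds with the graph radius in place of $\tau$. The cube root persists with exact gradients, condition number one, and unlimited messages and memory. It can be avoided if and only if each feasible set remains accessible for at least as many further steps as the radius of the graph.

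## I. Introduction

Consider nodes $i\in V=\{1,\dots,n\}$, $n\ge2$, that communicate over a graph with randomly active links. At time $k$, node $i$ holds a stochastic cost with expectation $f_{i,k}(x):=\mathbb E_{\omega,k}[f_{i,k}(x,\omega)]$, $x\in\mathbb R^d$. Every node has to estimate

$$
x_k^*:=\arg\min_{x\in X_k}F_k(x),\qquad F_k:=\frac1n\sum_{i\in V}f_{i,k},\tag{1}
$$

where $X_k$ is compact and convex. Only one communication round takes place before the costs and the set change again.

Simonetto, Kester, and Leus [1] posed this problem and proposed a consensus-based projected gradient iteration. Their main theorem states an asymptotic error bound in terms of the stepsize, the gradient error, and the drift $\delta$ of the optimizer. With exact gradients and the best stepsize, it would give a root-mean-square error of order $\delta^{1/2}$. Its drift term is, however, incorrect, as we show in Section V.

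Much of the related work is unconstrained. The dynamic ADMM of [2] and the gradient tracking analysis of [3] require the local gradients at the optimizer to vary slowly, which [1] does not assume. Without this requirement, the bound for diffusion in [3] is of order $\delta^{1/2}$ after tuning. The proximal method of [4] allows time-varying nonsmooth terms, but these must be Lipschitz, which excludes constraints, and its bound does not vanish with $\delta$. For a static constrained problem on a fixed graph, [5] proves an $O(\sqrt\alpha)$ error for stepsize $\alpha$.

For a single node, the upper and lower bounds of [6] are linear in $\delta$, and the upper bounds extend to constraints. Errors of order $\delta^{1/3}$ are familiar when gradients are noisy [7]. We are not aware of an earlier lower bound of this order for smooth costs with exact gradients.

**Contributions.** First, we give an algorithm whose error is $O((\tau\delta G^2/(n^2m^2))^{1/3}+\eta/m)$ at every node for small $\delta$, under the assumptions of [1]. We also prove a valid bound for the iteration of [1]. With exact gradients, the worst-case error of that iteration exceeds ours by a factor of order at least $(n^2/\tau)^{1/3}$. This factor is at least $n^{1/3}$ on every network with reliable links.

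Our second and main contribution is a matching lower bound for all algorithms, on every network. It shows that distributing a problem with moving constraints changes the exponent of the drift from $1$ to $1/3$. We also find exactly how long old feasible sets must remain accessible for an error linear in $\delta$ to be possible.

Several ingredients are borrowed. The algorithm is online gradient descent [8] run in phases, as in [9], [10]. Turning graph distances into lower bounds follows [10], [11]. Hiding a chain of random directions from many queries goes back to Nemirovski [12]; see also [13]. Additive secret sharing is a standard cryptographic device. What is new is the family of moving sets, and its combination with bounded shares of the gradient.

**Organization.** Section II states the model and two problems. Section III solves Problem 1 with Algorithm 1 and Theorem 1. Section IV solves Problem 2 with Theorems 2 and 3. Section V works out two examples, and Section VI contains the proofs.

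**Notation.** The norm is Euclidean, $\mathsf P_X$ is the projection onto $X$, $\mathsf B(c,\rho)$ is a closed ball, and $r_+=\max\{r,0\}$. We write $X_{k,k-1}=\operatorname{conv}(X_k\cup X_{k-1})$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2(\cdot)$.

## II. Assumptions and Problem Statement

**Assumption 1** *(Sets and costs).* Each $X_k$, $k\ge0$, is nonempty, compact, and convex. Each $f_{i,k}$, $k\ge1$, is twice differentiable, with $mI\preceq\nabla^2f_{i,k}\preceq LI$ on $X_{k,k-1}$, where $m>0$.

**Assumption 2** *(Optimizers).* For all $k\ge1$,

$$
\|x_{k+1}^*-x_k^*\|\le\delta,\qquad \max_{i\in V}\Big\|\sum_{j\ne i}\nabla f_{j,k}(x_k^*)\Big\|\le G .
$$

**Assumption 3** *(Gradient errors).* When node $i$ evaluates $\nabla f_{i,k}(x)$, it obtains a vector within distance $\eta$ of it.

**Assumption 4** *(Links).* The undirected graph $(V,E)$ is connected. In round $k$, each edge $(i,j)\in E$ belongs to the active set $E_k$ with probability $s_{ij}>0$, independently over edges and rounds.

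These are the hypotheses of [1, Theorem 1]. Our $G$ is the constant used there, and $\eta$ stands for the error bound $\sup_k\epsilon/(2\max_{x\in X_{k,k-1}}\|x\|)$, which accounts for outdated densities of $\omega$. We take $\delta,G>0$ and put

$$
\kappa:=L/m,\qquad \Lambda:=G/(nm).
$$

The data are *deterministic* if all costs and sets are fixed in advance. They are *link-dependent* if those of step $k$ may be functions of $E_1,\dots,E_k$, with Assumptions 1 and 2 holding for every realization. The second class contains the first.

Node $i$ *hears* node $j$ in an interval of rounds if a message can travel from $j$ to $i$ during that interval, crossing at most one active edge per round. Every node hears itself. An interval is *gathering* if some node hears all nodes in it. Define

$$
\tau:=\min\{t:\ \Pr[\text{rounds }1,\dots,t\text{ are gathering}]\ge1/2\}.
$$

Let $R$ be the radius of $(V,E)$. Fewer than $R$ rounds are never gathering, so $\tau\ge R$. Equality holds for reliable links, that is, when all $s_{ij}=1$.

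An *algorithm* is specified for a retention time $h\ge0$ and a budget $N\ge1$. Its step $k$ has three parts.

1. In round $k$, each node sends arbitrary messages over its active edges.
2. The data of step $k$ become accessible. Each node may evaluate gradients of its own current and past costs. It may also make $N$ adaptive projections onto sets $X_{k'}$ with $k-h\le k'\le k$.
3. Node $i$ outputs $y_{i,k+1}\in\mathbb R^d$.

Memory and computation are unlimited. The nodes know the network and all constants, and they may share randomness. The iteration of [1] has $h=0$ and $N=1$. We measure performance by

$$
\mathcal E:=\limsup_{k\to\infty}\Big(\frac1n\sum_{i\in V}\mathbb E\|y_{i,k}-x_k^*\|^2\Big)^{1/2},
$$

which is more demanding than the limit inferior used in [1].

**Problem 1.** Find an algorithm with $h=0$ and $N=1$ whose error $\mathcal E$ vanishes as fast as possible with $\delta$ and $\eta$.

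**Problem 2.** Determine how small $\mathcal E$ can be made by any algorithm on a given network.

## III. Proposed Approach for Problem 1

The iteration of [1] moves each node along its own gradient, whose size can be of order $G$. The average gradient at the optimizer has size at most $2G/n$, so it pays to wait for the average. By the time it arrives, the matching feasible set is no longer accessible. We therefore project first and take the gradient step later.

**Algorithm 1** *(Project, gather, descend).* Choose a root node, an integer $T\ge1$, and a stepsize $\alpha$. The root starts with $z_0=0$. Phase $w=0,1,\dots$ consists of steps $2Tw+1,\dots,2T(w+1)$.

1. In the first $T$ rounds, the nodes flood $z_w$ from the root.
2. At step $k_w=2Tw+T$, each node $i$ that holds $z_w$ computes $x_w=\mathsf P_{X_{k_w}}[z_w]$ and an inexact gradient $\tilde g_i$ of $f_{i,k_w}$ at $x_w$.
3. In the last $T$ rounds, the nodes flood these gradients, labeled by their owners.
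4. If the root has all $n$ gradients, it sets $z_{w+1}=x_w-\frac\alpha n\sum_i\tilde g_i$. Otherwise it sets $z_{w+1}=x_w$.

At every step, each node outputs the last $x_w$ it has computed, or $0$ if there is none.

**Theorem 1.** *Let Assumptions 1–4 hold, with link-dependent data. Suppose that the root hears all nodes in $T$ rounds with probability at least $p>0$, and let $0<\alpha\le1/(2L)$. Then every node satisfies*

$$
\limsup_{k\to\infty}\big(\mathbb E\|y_{i,k}-x_k^*\|^2\big)^{1/2}\le\frac{10\,T\delta}{p^2\alpha m}+3\Lambda\sqrt{\alpha m}+\frac{2\eta}{m},\tag{2}
$$

*and the transient decays geometrically. The pair $(T,p)=(3\tau,1/4)$ is valid for every root. With this pair and $\alpha m=\min\{1/(2\kappa),\,49(\tau\delta/\Lambda)^{2/3}\}$, the bound is at most*

$$
31\,(\tau\delta\Lambda^2)^{1/3}+960\,\kappa\tau\delta+2\eta/m.\tag{3}
$$

*If $h\ge T$ and the root projects $z_{w+1}$ onto $X_{k_w}$ in part 4, then (2) holds without its middle term.*

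**Remark 1.** With reliable links, one can root a breadth-first tree at a center of the graph and pass partial sums along it. Then $T=R$, $p=1$, and each message is a single vector.

For comparison, let $W_k$ be the Laplacian of $(V,E_k)$. Starting from $y_{i,1}\in X_0$, the iteration of [1] is

$$
v_{i,k+1}=y_{i,k}-\beta\sum_j[W_k]_{ij}\,y_{j,k},\qquad y_{i,k+1}=\mathsf P_{X_k}[v_{i,k+1}-\alpha\tilde g_{i,k}],\tag{4}
$$

where $\tilde g_{i,k}$ is an inexact gradient of $f_{i,k}$ at $v_{i,k+1}$. The next statement is a corrected form of [1, Theorem 1]. It also widens the stepsize range $\alpha<m/L^2$ used there.

**Proposition 1.** *Let Assumptions 1–4 hold, with deterministic data. Let $0<\alpha\le1/L$, $0<\beta\le1/n$, and $\gamma=1-\beta\lambda_2(\mathbb EW_k)$. Then (4) satisfies*

$$
\mathcal E\le\frac{\delta}{\alpha m}+2G\sqrt{\frac{\alpha}{m(1-\gamma)}}+\frac\eta m .
$$

For small $\delta$, the best stepsize gives $3(\delta G^2/(m^2(1-\gamma)))^{1/3}+\eta/m$.

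## IV. Proposed Approach for Problem 2

One might attribute the cube root in (3) to the simplicity of the algorithm, and try to remove it with gradient tracking or dual variables. The next theorem rules this out.

**Theorem 2.** *Fix a network satisfying Assumption 4 and a budget $N$. Consider either of the following cases:*

- *(a) deterministic data and $0\le h<R$, with $t:=R-h$ and $B:=\lceil R/t\rceil$;*
- *(b) link-dependent data and $h=0$, with $t:=\tau$ and $B:=1$.*

*Suppose that $136B^3t\delta\le\Lambda$. There is a dimension $d=O\big((\Lambda/(t\delta))^{2/3}\log(nN\Lambda/\delta)\big)$ in which, for every algorithm, some instance satisfying Assumptions 1–3 gives*

$$
\mathcal E\ge\frac{(t\delta\Lambda^2)^{1/3}}{212\,B^2}.
$$

*This instance has exact gradients and $\nabla^2f_{i,k}=mI$.*

In the hard instance, $X_k$ is the convex hull of a few small balls and of the optimizer, which lies at the tip of a long thin spike. A projection reveals the spike only if the query is aligned with a recent average gradient. That gradient is split into $n$ shares, and any $n-1$ of them say little about it. When some node has collected all the shares, the set on which they would have been useful is gone.

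Let $\mathcal E^*$ be the supremum over $d$ of the minimax value of $\mathcal E$ for link-dependent data. Let $\mathcal E^*_{\rm det}$ be the same quantity for deterministic data.

**Theorem 3.** *The following hold on every network satisfying Assumption 4, for every $N\ge1$.*

*(i) If $h=0$ and $\tau\delta\le10^{-3}\kappa^{-3/2}\Lambda$, then*

$$
\max\Big\{\frac1{212}\Big(\frac{\tau\delta G^2}{n^2m^2}\Big)^{1/3},\ \frac\eta m\Big\}\ \le\ \mathcal E^*\ \le\ 31\Big(\frac{\tau\delta G^2}{n^2m^2}\Big)^{1/3}+\frac{2\eta}m .
$$

*The same bounds hold for $\mathcal E^*_{\rm det}$, with $R$ in place of $\tau$ on the left.*

*(ii) Let $\eta=0$ and $\delta\to0$, with all other parameters fixed. Then $\mathcal E^*$ and $\mathcal E^*_{\rm det}$ are both $\Theta(\delta^{1/3})$ if $h<R$, and both $O(\delta)$ if $h\ge R$.*

**Remark 2.** For deterministic data, the two sides of (i) differ by a factor $O((\tau/R)^{1/3})$. They therefore match on every network with reliable links. By Lemma 2(c), they also match when the $s_{ij}$ are bounded below and $R=\Omega(\log n)$, as in graphs of bounded degree.

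**Remark 3.** A method that communicates once between evaluating a gradient and projecting has $h=1$. For every $h\le R/2$ we have $B\le2$ and $t\ge R/2$, so retention changes only the constants in Theorem 2(a).

## V. Analytical Evaluations

Both examples concern iteration (4) with exact gradients, on an arbitrary network.

### A. A uniformly moving optimizer

Let $f_{i,k}(x)=\frac m2(x-k\delta)^2$, $X_k=[0,k\delta]$, and $y_{i,1}=0$. All nodes agree at all times, and the projection is inactive. The lag $e_k=k\delta-y_{i,k}$ obeys $e_{k+1}=(1-\alpha m)e_k+\delta$, so it tends to $\delta/(\alpha m)$. The first term of Proposition 1 is thus exact.

Now take $m=L=1$. With $G=\epsilon=0$, [1, Theorem 1] bounds the limit of $e_k^2$ by $\delta^2/(\alpha(1-\alpha)(1-\sqrt\gamma))$. This is false whenever $\alpha<(1-\alpha)(1-\sqrt\gamma)$. The cause is that [1, Lemma 3] applies the contraction factor $\gamma$ to the whole error, whereas mixing contracts only the disagreement among the nodes.

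### B. A narrow cone

Let $d=3$, $q=1-\alpha m$, and $b_i=(0,\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$. Take the static costs $f_i(x)=\frac m2\|x\|^2-G\langle b_i,x\rangle$. Let $C$ be the circular cone around $(1,0,0)$ with half-angle $\phi\le\pi/4$, where $\cos2\phi=q$. Put $X_k=C\cap\mathsf B(0,G/m)$. Then $x_k^*=0$ and Assumption 2 holds.

The point $qv_{i,k+1}+\alpha Gb_i$ projected in (4) has norm at most $G/m$, so its projection onto $X_k$ equals its projection onto $C$. The unit vector $\theta_i=(\cos\phi,0,0)+b_i\sin\phi$ lies in $C$. Hence $\langle\mathsf P_C[z],\theta_i\rangle\ge\langle z,\theta_i\rangle$ for all $z$, and $\langle y,\theta_i\rangle\ge q\|y\|$ for all $y\in C$. It follows that

$$
\min_i\|y_{i,k+1}\|\ge q^2\min_i\|y_{i,k}\|+\alpha G\sqrt{\alpha m/2},
$$

and so $\mathcal E\ge G\sqrt{\alpha/(8m)}$.

By the two examples, for every $\alpha\le1/L$ the worst-case error of (4) is at least

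$$
\max\Big\{\frac\delta{\alpha m},\,G\sqrt{\frac\alpha{8m}}\Big\}\ge\frac12\Big(\frac{\delta G^2}{m^2}\Big)^{1/3}.
$$

This exceeds the optimum in Theorem 3 by a factor of order $(n^2/\tau)^{1/3}$.

## VI. Proofs

### A. Setting Up the Analysis

Write $g_{i,k}^*=\nabla f_{i,k}(x_k^*)$ and $\bar g_k=\nabla F_k(x_k^*)$. Optimality gives $\langle\bar g_k,x-x_k^*\rangle\ge0$ on $X_k$, or equivalently $x_k^*=\mathsf P_{X_k}[x_k^*-\alpha\bar g_k]$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $\|\bar g_k\|\le2m\Lambda$ and $\frac1n\sum_i\|g_{i,k}^*-\bar g_k\|^2\le G^2$.*

*(b) If $\alpha\le1/L$, the maps $I-\alpha\nabla f_{i,k}$ and $I-\alpha\nabla F_k$ are $(1-\alpha m)$-Lipschitz on $X_{k,k-1}$.*

*(c) If $\alpha\le1/(2L)$ and $x\in X_k$, then*

$$
\|x-\alpha\nabla F_k(x)-x_k^*\|^2\le(1-\alpha m)\|x-x_k^*\|^2+8(\alpha m\Lambda)^2 .
$$

*(d) If $0\le q<1$, $c,e,r\ge0$, and $r_\circ=c/\sqrt{1-q^2}$, then*

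$$
\sqrt{(qr+e)^2+c^2}\le r_\circ+q(r-r_\circ)_++e .
$$

*Proof.* (a) The vectors $n\bar g_k-g_{i,k}^*$ have norm at most $G$. Their mean $(n-1)\bar g_k$ thus has norm at most $G$, and their variance is at most $G^2$. Finally, $n-1\ge n/2$.

(b) The Jacobians have norm at most $1-\alpha m$ on a convex set.

(c) Let $e=x-x_k^*$. Then $\nabla F_k(x)=\bar g_k+Qe$, where the averaged Hessian satisfies $mI\preceq Q\preceq LI$. Since $\langle\bar g_k,e\rangle\ge0$, the left side is at most

$$
\|e\|^2-2\alpha\langle Qe,e\rangle+2\alpha^2\|Qe\|^2+2\alpha^2\|\bar g_k\|^2 .
$$

Now use $\|Qe\|^2\le L\langle Qe,e\rangle$ and (a).

(d) On $v\ge0$, the function $\sqrt{v^2+c^2}$ is increasing and $1$-Lipschitz. It equals $r_\circ$ at $v=qr_\circ$. ∎

**Lemma 2.** *Under Assumption 4, for every node $o$:*

*(a) In $T$ rounds, the set of nodes that $o$ hears has the same law as the set of nodes that hear $o$.*

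*(b) Node $o$ hears all nodes in $3\tau$ rounds with probability at least $1/4$.*

*(c) With $s=\min_{(i,j)\in E}s_{ij}$, we have $\tau\le\lceil(2R+8\ln(2n))/s\rceil$.*

*Proof.* (a) Reversing the order of the rounds preserves their law and reverses every route.

(b) Fix a node $i\neq o$. Let $U_t$ and $U'_t$ be the sets of nodes that hear $i$ and $o$, respectively, in rounds $1,\dots,t$. If $\tau$ rounds are gathering, these sets meet. So $\Pr[U_\tau\cap U'_\tau=\emptyset]\le1/2$.

We claim that this bound remains true when $U'_t$ is generated by an independent copy of the links. In both settings, $(U_t,U'_t)$ is a Markov chain of growing sets. Consider a transition from a disjoint pair $(U,U')$ to another disjoint pair. It requires three events on disjoint sets of edges:

- the prescribed growth of $U$ into $V\setminus(U\cup U')$;
- the prescribed growth of $U'$ into $V\setminus(U\cup U')$;
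- the inactivity of all edges between $U$ and $U'$.

The first two events have the same probabilities in both settings. The third is required once with common links and twice with independent links. Every disjoint trajectory is therefore at most as likely with independent links, which proves the claim.

The set of nodes that $o$ hears in rounds $\tau+1,\dots,2\tau$ is independent of $U_\tau$. By (a), it has the law of $U'_\tau$. Hence $o$ hears $i$ in $2\tau$ rounds with probability at least $1/2$, and this is trivial for $i=o$.

Finally, with probability at least $1/2$, some node $i$ hears all nodes in the first $\tau$ rounds. Given those rounds, $o$ hears this node in the next $2\tau$ rounds with probability at least $1/2$.

(c) Send a message from each node along a shortest path to a center. In each round it advances with probability at least $s$. If $ts\ge2R+8\ln(2n)$, the Chernoff bound shows that it fails to arrive in $t$ rounds with probability at most $e^{-ts/8}\le1/(2n)$. A union bound completes the proof. ∎

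### B. Proof of Theorem 1

Put $\mu=\alpha m\le1/2$ and $r_w=\|x_w-x_{k_w}^*\|$. Let $I_w$ indicate that the root obtains all gradients in phase $w$. The $I_w$ are independent, and Lemma 2(a) gives $\Pr[I_w=1]\ge p^2$.

Set $r_\circ=\Lambda\sqrt{8\mu}$ and $\bar r=r_\circ+2\eta/m$. The variable $r_0$ takes finitely many values; let $\rho_0$ be the largest. Define

$$
\rho_{w+1}=(1-I_w\mu/2)\rho_w+2T\delta .
$$

We show by induction that $r_w\le\bar r+\rho_w$ for every realization. If $I_w=1$, Lemma 1(c) and (d), with $q=\sqrt{1-\mu}\le1-\mu/2$, give

$$
\|z_{w+1}-x_{k_w}^*\|\le r_\circ+(1-\mu/2)(2\eta/m+\rho_w)+\alpha\eta=\bar r+(1-\mu/2)\rho_w .
$$

If $I_w=0$, the left side equals $r_w$. In both cases, nonexpansiveness of the projection and Assumption 2 give $r_{w+1}\le\|z_{w+1}-x_{k_w}^*\|+2T\delta$. This completes the induction.

The variable $\rho_w$ depends only on $I_0,\dots,I_{w-1}$. Moreover, $\mathbb E(1-I_w\mu/2)^2\le1-p^2\mu/2\le(1-p^2\mu/4)^2$. Minkowski's inequality yields

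$$
(\mathbb E\rho_w^2)^{1/2}\le(1-p^2\mu/4)^w\rho_0+\frac{8T\delta}{p^2\mu}.\tag{5}
$$

Fix a node $i$ and a time $k>T$, and let $w$ be the last phase with $k_w<k$. The node receives the root's point in each phase independently, with some probability $p_i\ge p$. Let $w-Z$ be the last phase up to $w$ in which it did. Then

$$
\|y_{i,k}-x_k^*\|\le\bar r+\rho_{w-Z}+2T\delta(Z+1).
$$

The event $\{Z=l\}$ has probability $p_i(1-p_i)^l$. It depends only on phases $w-l,\dots,w$, so it is independent of $\rho_{w-l}$. By (5), the root mean square of the second term is at most $8T\delta/(p^2\mu)$ plus a geometrically decaying term. That of the third term is at most $2\sqrt2\,T\delta/p\le2T\delta/(p^2\mu)$. The event that the node has received nothing has probability at most $(1-p)^{w+1}$, and on it the error is $O(k)$. This proves (2).

Lemma 2(b) validates $(T,p)=(3\tau,1/4)$. For the stated stepsize, the first two terms of (2) sum to at most

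$$
\max\{960\kappa\tau\delta,\ 10(\tau\delta\Lambda^2)^{1/3}\}+21(\tau\delta\Lambda^2)^{1/3},
$$

which gives (3).

With the additional projection, Lemma 1(b) and $x_k^*=\mathsf P_{X_k}[x_k^*-\alpha\bar g_k]$ give $\|z_{w+1}-x_{k_w}^*\|\le(1-\mu)r_w+\alpha\eta$ when $I_w=1$. The same proof then applies with $r_\circ=0$. ∎

### C. Proof of Proposition 1

The matrix $I-\beta W_k$ is doubly stochastic with eigenvalues in $[0,1]$. In particular, $v_{i,k+1}\in X_{k-1}$.

Let $e_i=y_{i,k+1}-x_k^*$, and let $\bar e$ be the mean of the $e_i$. Denote by $a_k$, $b_k$, $c_k$ the root mean squares, over nodes and randomness, of $\|v_{i,k+1}-x_k^*\|$, $\|e_i\|$, and $\|e_i-\bar e\|$. Put $q=1-\alpha m$.

Firm nonexpansiveness of the projection and Lemma 1(b) give

$$
\|e_i\|^2\le\|e_i\|\big(q\|v_{i,k+1}-x_k^*\|+\alpha\eta\big)-\alpha\langle e_i,g_{i,k}^*-\bar g_k\rangle .
$$

The vectors $g_{i,k}^*-\bar g_k$ sum to zero. Averaging and using Lemma 1(a), we get $b_k^2\le b_k(qa_k+\alpha\eta)+\alpha Gc_k$. Since $c_k\le b_k$, this implies

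$$
b_k\le qa_k+\alpha\eta+\alpha G,\qquad b_k^2\le(qa_k+\alpha\eta)^2+2\alpha Gc_k.\tag{6}
$$

The matrix $W_{k+1}$ is independent of the $e_i$, and $\mathbb E(I-\beta W_{k+1})^2\preceq I-\beta\,\mathbb EW_{k+1}$. Therefore

$$
a_{k+1}\le\sqrt{b_k^2-(1-\gamma)c_k^2}+\delta\le\sqrt{(qa_k+\alpha\eta)^2+\frac{\alpha^2G^2}{1-\gamma}}+\delta .
$$

By Lemma 1(d), $\limsup a_k\le H+(\delta+\alpha\eta)/(\alpha m)$, where $H=G\sqrt{\alpha/(m(1-\gamma))}$. Since $\mathcal E\le\limsup b_k+\delta$ and $\alpha G\le H$, the first inequality in (6) proves the claim. ∎

### D. Proof of Theorem 2

We first split a random sign into bounded shares.

**Lemma 3.** *Let $A\ge1$ be an integer, and let $\xi$ be uniform on the vectors in $\{-A,\dots,A\}^n$ whose sum $\sigma$ is $\pm1$. Then $\sigma$ is a fair sign. For each $i$, the sum $S=\sum_{j\ne i}\xi_j$ satisfies $|S|\le A+1$ and $\Pr[|S|\ge A]\le1/A$. Given $(\xi_j)_{j\ne i}$, the sign $\sigma$ is fair if $|S|<A$ and is determined otherwise.*

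*Proof.* The symmetry $\xi\mapsto-\xi$ shows that $\sigma$ is fair. Since $\xi_i=\sigma-S$, the other shares admit two completions if $|S|<A$, one if $|S|\in\{A,A+1\}$, and none otherwise.

Let $\nu_r(s)$ count the vectors in $\{-A,\dots,A\}^r$ with sum $s$. This function is even. It is nonincreasing in $|s|$ by induction on $r$, because for $s\ge0$,

$$
\nu_r(s)-\nu_r(s+1)=\nu_{r-1}(s-A)-\nu_{r-1}(s+A+1)\ge0 .
$$

Thus at most $4\nu_{n-1}(A)$ admissible vectors have $|S|\ge A$, and at least $2(2A-1)\nu_{n-1}(A)$ have $|S|<A$. The probability is at most $4/(4A+2)$. ∎

**Parameters.** Set

$$
A=32B^3,\qquad \Gamma=\frac{\Lambda}{34B^3},\qquad M=\Big\lfloor\Big(\frac{\Gamma}{4t\delta}\Big)^{2/3}\Big\rfloor\ge1,
$$

$$
K=Mt,\qquad J=4M,\qquad D=\lceil96B^2\ln(4nNKJ)\rceil,\qquad d=JD .
$$

This $d$ has the stated order. Divide time into *episodes* of $K$ steps. We describe one episode and number its steps $k=1,\dots,K$. Let $o$ be the last optimizer of the preceding episode. Initially $o=0$ and $X_0=\{0\}$.

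**Shares.** Divide the coordinates into $J$ groups of size $D$. For each coordinate, independently and afresh in each episode, draw $n$ shares as in Lemma 3. Let $\xi_{i,j}\in\mathbb R^d$ contain the shares of node $i$ on group $j$, divided by $\sqrt D$, and zeros elsewhere. The vectors $u_j=\sum_i\xi_{i,j}$, $j=1,\dots,J$, are orthonormal.

**Blocks.** Divide the episode into blocks that start at steps $1=b_1<b_2<\cdots$. In case (a), let $b_{j+1}=b_j+t$. In case (b), let $b_{j+1}$ be the first $k$ for which rounds $b_j+1,\dots,k$ are gathering. Put

$$
j(k)=\min\big\{J,\ \max\{j:b_j\le k\}\big\},\qquad \ell(k)=j(\max\{1,k-h\})-1 .
$$

Both indices are nondecreasing and are determined by the rounds up to $k$.

The event $\Omega=\{j(K)\le2M\}$ is certain in case (a). In case (b), the block lengths are independent, and each is at least $\tau$ with probability at least $1/2$. So with probability at least $1/2$, at least $M$ of the first $2M$ blocks are this long. Hence $\Pr[\Omega]\ge1/2$ in both cases.

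On $\Omega$, every $k\le K$ satisfies

$$
j(k)-\ell(k)\le B,\qquad\text{and rounds }b_{\ell(k)+1}+1,\dots,k\text{ are not gathering.}\tag{7}
$$

In case (b) this holds by definition. In case (a), $j(k)-\ell(k)\le1+\lceil h/t\rceil=B$, and the interval has at most $h+t-1=R-1$ rounds.

**The instance.** Let $a_k=k\delta/\sqrt J$ and $c_{k,l}=o+a_k(u_1+\dots+u_l)$ for $0\le l\le J$. With $j=j(k)$, define

$$
f_{i,k}(x)=\frac m2\|x-o-n\Gamma\xi_{i,j}\|^2,\qquad \rho_{k,l}=\frac{a_k(j-l)}{2B},
$$

$$
X_k=\operatorname{conv}\Big(\{c_{k,J}\}\cup\bigcup_{l=(j-B)_+}^{j-1}\mathsf B(c_{k,l},\rho_{k,l})\Big).
$$

For fixed shares, these data are deterministic in case (a) and link-dependent in case (b).

**Lemma 4.** *For every realization, $x_k^*=c_{k,J}$, and Assumptions 1 and 2 hold.*

*Proof.* Assumption 1 is immediate. The choice of $M$ gives $a_kJ\le2M^{3/2}t\delta\le\Gamma/2$.

The optimizer is the projection of $o+\Gamma u_j$ onto $X_k$. Let $\zeta=o+\Gamma u_j-c_{k,J}$. Then $\|\zeta\|^2=\Gamma^2-2\Gamma a_k+a_k^2J\le\Gamma^2$. Each ball in $X_k$ has $l<j$ and $\rho_{k,l}\le a_k/2$, so

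$$
\langle\zeta,c_{k,J}-c_{k,l}\rangle=a_k\big(\Gamma-a_k(J-l)\big)\ge a_k\Gamma/2\ge\rho_{k,l}\|\zeta\| .
$$

Thus $\zeta$ is an outer normal to $X_k$ at $c_{k,J}$, and $x_k^*=c_{k,J}$. This point moves by exactly $\delta$ per step, also between episodes.

By Lemma 3, $\|\sum_{i'\ne i}\xi_{i',j}\|\le A+1$. Also, $\|x_k^*-o\|=a_k\sqrt J\le\Gamma$. Hence

$$
\Big\|\sum_{i'\ne i}\nabla f_{i',k}(x_k^*)\Big\|\le mn\Gamma(A+2)\le G .\qquad∎
$$

**Lemma 5.** *For every algorithm and every episode, with probability at least $1/4$ all nodes satisfy $\|y_{i,K}-x_K^*\|\ge K\delta/2$.*

*Proof.* Condition on all links, on the randomness of the algorithm, and on the shares of earlier episodes. Assume that $\Omega$ holds. The shares of the current episode keep their law, and it suffices to prove a conditional probability of at least $1/2$. We give each node its entire cost $f_{i,k}$ after round $k$, which can only help it.

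*Step 1: an auxiliary run.* Suppose that a node queries $X_{k'}$ at step $k$, where $k'$ is in the current episode. Write $\ell=\ell(k)$. By (7) and $k-h\le k'\le k$,

$$
(j(k')-B)_+\le\ell\le j(k')-1 .
$$

So the ball of index $\ell$ occurs in $X_{k'}$. Let $Y\subseteq X_{k'}$ be the convex hull of those balls of $X_{k'}$ whose index is at most $\ell$. In the auxiliary run, the query $z$ is answered by $y=\mathsf P_Y[z]$. Queries to sets of earlier episodes are answered truthfully.

Put $\theta=(z-y)/\|z-y\|$, or $\theta=0$ if $z=y$. Call the query *good* if

$$
\langle\theta,u_{\ell+1}+\dots+u_l\rangle\le\frac1{2B}\qquad\text{for all }\ell<l\le J.\tag{8}
$$

*Step 2: good queries receive true answers.* This is clear if $z=y$. Otherwise $Y$ lies in the half-space $\{x:\langle\theta,x-y\rangle\le0\}$, and in particular

$$
\langle\theta,c_{k',\ell}\rangle+\rho_{k',\ell}\le\langle\theta,y\rangle .
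$$

By (8), $\langle\theta,c_{k',l}\rangle\le\langle\theta,c_{k',\ell}\rangle+a_{k'}/(2B)$ for all $l>\ell$. Each remaining ball of $X_{k'}$ has radius at most $\rho_{k',\ell}-a_{k'}/(2B)$. So does the point $c_{k',J}$, viewed as a ball of radius zero. Hence all of $X_{k'}$ lies in the half-space, and $y=\mathsf P_{X_{k'}}[z]$.

By induction over the queries, if all queries of the auxiliary run are good, then that run coincides with the true run.

*Step 3: a query is good with high probability.* Fix a node $i$, a step $k$, and one of its at most $N$ queries in the auxiliary run. Up to step $k$, the sets used to answer queries depend only on groups $1,\dots,\ell$, because $\ell(\cdot)$ is nondecreasing. The shares of groups $\ell+1,\dots,j(k)$ enter only through the costs of their owners, and only after round $b_{\ell+1}$. Later groups do not enter at all.

By (7), there is a node $i^\circ$, determined by the links, that $i$ does not hear in rounds $b_{\ell+1}+1,\dots,k$. Therefore $\theta$ is a function of

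- all shares of groups $1,\dots,\ell$, and
- the shares of nodes other than $i^\circ$ in groups $\ell+1,\dots,j(k)$.

Call a coordinate of groups $\ell+1,\dots,j(k)$ *exposed* if the listed shares determine its sign. These groups have at most $BD$ coordinates. By Lemma 3, each is exposed independently with probability at most $1/A$, so the expected number is at most $D/(32B^2)$. By the Chernoff bound, the number is at most $D/(16B^2)$, except with probability $e^{-D/(96B^2)}$. In that case, by Cauchy–Schwarz, the exposed coordinates contribute at most $1/(4B)$ to each inner product in (8).

Given the listed shares, $\theta$ is fixed. The unexposed coordinates of $u_{\ell+1},\dots,u_J$ within their groups are then independent fair signs divided by $\sqrt D$. By Hoeffding's inequality, for each $l$ they contribute more than $1/(4B)$ with probability at most $e^{-D/(32B^2)}$. Thus the query fails to be good with probability at most $(J+1)e^{-D/(96B^2)}$.

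*Step 4: the estimates miss the optimizer.* Since $j(K)\le2M$, the auxiliary estimate $y_{i,K}$ is independent of groups $2M+1,\dots,4M$. Let $z$ and $v$ be the components of $y_{i,K}-o$ and $x_K^*-o$ on these groups. Then $\|v\|^2=2Ma_K^2$. Hoeffding's inequality gives $\langle z,v\rangle\le a_K\|z\|$, except with probability $e^{-D/2}$. When this holds,

$$
\|y_{i,K}-x_K^*\|^2\ge\|v\|^2-2a_K\|z\|+\|z\|^2\ge(2M-1)a_K^2\ge Ma_K^2=\frac{K^2\delta^2}4 .
$$

The failure probabilities of Steps 3 and 4 sum to at most

$$
\big(nNK(J+1)+n\big)e^{-D/(96B^2)}\le2nNKJ\,e^{-D/(96B^2)}\le\tfrac12 .\qquad∎
$$

It remains to fix one instance. Let $Q_e$ be the probability of the event of Lemma 5 in episode $e$, conditional on the shares of all episodes. Then $0\le Q_e\le1$ and $\mathbb EQ_e\ge1/4$. The reverse Fatou lemma gives $\mathbb E\limsup_eQ_e\ge1/4$. Some realization of the shares therefore has $\limsup_eQ_e\ge1/4$. For this instance, using $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

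$$
\mathcal E\ge\frac{K\delta}4\ge\frac{t\delta}8\Big(\frac{\Lambda}{136B^3t\delta}\Big)^{2/3}\ge\frac{(t\delta\Lambda^2)^{1/3}}{212B^2}.\qquad∎
$$

### E. Proof of Theorem 3

(i) The condition on $\delta$ implies $49(\tau\delta/\Lambda)^{2/3}\le1/(2\kappa)$. With this value of $\alpha m$ and $(T,p)=(3\tau,1/4)$, inequality (2) gives the upper bound. The condition also implies $136R\delta\le136\tau\delta\le\Lambda$. Theorem 2 with $h=0$ and $B=1$ then gives both cube-root lower bounds.

For the term $\eta/m$, fix a vector $a$ of norm $\eta/m$ and let $X_k=\mathsf B(0,\eta/m)$. Consider the two static instances $f_{i,k}(x)=\frac m2\|x\mp a\|^2$. In both, $mx$ is an admissible inexact gradient, so no algorithm can distinguish them. Since $\|y-a\|^2+\|y+a\|^2\ge2\|a\|^2$, one of them has $\mathcal E\ge\eta/m$.

(ii) For $h<R$, combine (3) with Theorem 2(a). For $h\ge R$, root Algorithm 1 at a center and take $T=R$. The root then hears all nodes with a probability $p>0$ that does not depend on $\delta$. The last statement of Theorem 1, with $\alpha=1/(2L)$, gives $\mathcal E\le20\kappa R\delta/p^2$. ∎

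## VII. Conclusions

For slowly drifting problems whose feasible set is accessible only through current projections, the optimal distributed tracking error is of order $(\tau\delta G^2/(n^2m^2))^{1/3}+\eta/m$. A simple phased method attains it. An error linear in the drift is possible exactly when each set remains accessible long enough for some node to collect the matching gradients.

Three questions are not settled here. For deterministic data and unreliable links, the exponent of $\delta$ is exact, but the network factor is only located between $R^{1/3}$ and $\tau^{1/3}$. We do not claim that the term $\kappa\tau\delta$, which dominates for fast drift, is optimal. Finally, the lower bound needs a dimension that grows as $\delta\to0$, and better rates may hold in fixed dimension or for sets with a short explicit description.

## References

[1] A. Simonetto, L. Kester, and G. Leus, "Distributed time-varying stochastic optimization and utility-based communication," arXiv:1408.5294, 2014.

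[2] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] K. Yuan, W. Xu, and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" arXiv:2003.00816, 2020.

[4] N. Bastianello and E. Dall'Anese, "Distributed and inexact proximal gradient method for online convex optimization," arXiv:2001.00870, 2020.

[5] W. Choi and J. Kim, "On the convergence analysis of the decentralized projected gradient descent method," arXiv:2303.08412, 2023.

[6] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[7] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, vol. 24, no. 147, 2023.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

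[9] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] Y. Wan et al., "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[13] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.
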